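# On the Maximal Convergence Order of Parallel Methods for the Nonlinear Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic local methods for least squares problems in $n$ unknowns that evaluate the residual and its Jacobian at $p$ points per round. Memory and arithmetic are unrestricted. Suppose that the minimizer is nondegenerate and the second derivative is Lipschitz continuous, and put $L=\lfloor n/p\rfloor+1$.

For zero residual, the maximal R-order per round is exactly the positive root of $\tau^L=2\tau^{L-1}+1$. For overdetermined problems with arbitrary residual, it is at most $\sigma_L$, where $\sigma_1=2$, $\sigma_2=\sqrt3$, and $\sigma_L>1$ solves $\tau^L(\tau-1)=2\tau-1$ for $L\ge3$. This bound is attained whenever $n \bmod p\le p-\min\{L,3\}$, and we give close two-sided bounds otherwise. For analytic problems with zero residual, the maximal order lies between $D$ and $D+1$, where $D$ is given by the Alexander–Hirschowitz theorem.

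## 1 Introduction

Consider the nonlinear least squares problem

$$\min_{x\in\mathbb R^n} f(x):=\tfrac12F(x)^TF(x),\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1}$$

Methods of Gauss-Newton type use only the values of $F$ and $J=F'$. Iakymchuk and Shakhno [1] proposed parallel methods of this type, in which the iterate and an approximate inverse operator are updated by different processors. They report the order $1.618\ldots$ for a synchronous variant and the order $2$ for an asynchronous one. Their parallel methods thus recover the order of the sequential Gauss-Newton method, but do not exceed it.

We ask what order *any* parallel method based on $F$ and $J$ can reach. We allow $p$ simultaneous evaluations, keep all earlier data, and charge nothing for linear algebra. For deterministic methods, a nondegenerate minimizer and Lipschitz continuous $F''$, the answer depends strongly on the residual.

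* For zero residual, we find the maximal order for all $n$ and $p$. It is at most $2+2^{-\lfloor n/p\rfloor}$, so $p\ll n$ processors gain almost nothing.
* For arbitrary residual and $m>n$, we find the maximal order except in at most two residue classes of $n$ modulo $p$. In all cases, the best speed-up is $(1+o(1))\,p\ln(n/p)/\ln n$ as $n/p\to\infty$. The method that attains the bound uses the symmetry of the Hessian to keep the error close to a known subspace. For $p\le n$, it is faster than the corresponding secant method.

For one unknown, the maximal order of methods with memory was found by Brent, Winograd and Wolfe [2], and parallel methods were studied by Miranker [3] and Winograd [4]. For several unknowns, Woźniakowski [5] analyzed stationary methods and showed that the value of memory depends on the position of the earlier points. The sequential secant method with well-placed points has the order given by $\tau^{n+1}=\tau^n+1$ [6]. Recent work treats multipoint methods without memory [7] and lower complexity bounds for Gauss-Newton methods [8].

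The idea of using spare processors to sample the Hessian along conjugate directions is due to Byrd, Schnabel and Shultz [9]. Our upper bounds use a resisting oracle in the sense of [10], and Section 4 adapts the product perturbations of [2]. The methods in Section 2.2 combine classical ingredients. To our knowledge, the order $\sigma_L$ for $L\ge2$ and the matching upper bounds in several unknowns are new.

## 2 Parallel Methods and their Convergence

### 2.1 The model and the main result

Norms are Euclidean, $E$ is the identity matrix, $e_1,\dots,e_n$ are its columns, and $\Omega(c,r)$ is the closed ball with center $c$ and radius $r$. We write $g=\nabla f=J^TF$.

The class $\mathcal P_1(M)$ consists of the $C^2$ maps $F$ with a point $x^*$ such that

* $g(x^*)=0$ and $H:=\nabla^2f(x^*)\succeq E/M$;
* on $\Omega(x^*,1)$, the norms of $F$, $J$, $F''$ and the Lipschitz constant of $F''$ are at most $M$.

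The subclass $\mathcal P_0(M)$ is defined by $F(x^*)=0$.

A *method with $p$ processors* works in rounds $k=0,1,\dots$. In round $k$ it names an approximation $x_k$ and a set $Z_k$ of at most $p$ points. It then receives $F$ and $J$ on $Z_k$. Both $x_k$ and $Z_k$ are arbitrary functions of the starting point $x_0$ and of all data from earlier rounds.

This model covers asynchronous methods in which each evaluation takes at least one unit of time. Assign to round $k$ the evaluations started during $[k,k+1)$. There are at most $p$ of them, and they can depend only on evaluations started before time $k$. An iteration that contains several dependent evaluations counts as several rounds.

A sequence has *R-order at least $\omega$* if $\|x_k-x^*\|=O(\exp(-\tau^k))$ for every $\tau\in(1,\omega)$. A fixed number of start-up rounds does not affect this. We call $\omega$ *attainable* on $\mathcal P_i$ if, for every $M$, there are a method and an $r>0$ that give R-order at least $\omega$ whenever $F\in\mathcal P_i(M)$ and $\|x_0-x^*\|\le r$. Let $\omega_i(n,p)$ be the supremum of the attainable orders.

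For integers $a,K\ge1$, let $\rho(a,K)$ be the positive root of

$$\tau^K=a\tau^{K-1}+1 .$$

Put $\sigma_1=2$ and $\sigma_2=\sqrt3$. For $K\ge3$, let $\sigma_K$ be the root $\tau>1$ of

$$\tau^K(\tau-1)=2\tau-1 .$$

This root is unique, since the equation reads $\tau^K=2+1/(\tau-1)$. Throughout, $L=\lfloor n/p\rfloor+1$, so that

$$(L-1)p\le n\le Lp-1. \tag{2}$$

**Theorem 2.1** *Let $n,p\ge1$.*

*(a) For $m\ge n$, we have $\omega_0(n,p)=\rho(2,L)$.*

*(b) For $m>n$, we have $\rho(1,L)\le\omega_1(n,p)\le\sigma_L$. If $n \bmod p\le p-\min\{L,3\}$, then $\omega_1(n,p)=\sigma_L$.*

The lower bounds are proved in Theorems 2.2 and 2.4, and the upper bounds in Theorem 3.1.

In the proofs, $\varepsilon>0$ is a small parameter. In Sections 2 and 3, constants written as $C$ or $O(\cdot)$ depend only on $n,m,p,M$ and the integer $K$ of Section 2.3. The symbol $o(1)$ in a proof denotes a quantity that tends to zero with $\varepsilon$, uniformly in $k$.

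### 2.2 Methods with cyclic differences

For a given $\tau>1$, put

$$\theta_k=2^{-k}\varepsilon,\qquad h_k=\theta_k\,\varepsilon^{\tau^k},\qquad d_k=x_k-x^*. \tag{3}$$

First let $p\le n$. Number the evaluations $i=0,1,\dots$ and write $[i]=1+(i\bmod n)$. Evaluation $i$ is made in round $j=\lfloor i/p\rfloor$ at the point

$$w_i=x_j+h_je_{[i]}.$$

Let $i_k=(k+1)p-1$ and $z_k=w_{i_k}$. After round $k\ge L-1$, form the $n$ vectors

$$u_i=(w_i-z_k)/h_{\lfloor i/p\rfloor},\qquad i_k-n\le i<i_k .$$

By (2), the points used here belong to rounds $k-L+1,\dots,k$. If $p>n$, use instead $z_k=x_k$, $w_i=x_k+h_ke_i$ and $u_i=e_i$ for $i=1,\dots,n$.

With $j$ denoting the round of $w_i$, define a bilinear map $T_k$ and a matrix $B_k$ by

$$T_k[u_i,\cdot]=\frac{J(w_i)-J(z_k)}{h_j},\qquad B_ku_i=\frac{g(w_i)-g(z_k)}{h_j}.$$

Set $x_k=x_0$ for $k<L$. For zero residual, continue with the Chebyshev-type step

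$$s_k=-J_k^+F(z_k),\qquad x_{k+1}=z_k+s_k-\tfrac12J_k^+T_k[s_k,s_k], \tag{4}$$

where $J_k^+=[J(z_k)^TJ(z_k)]^{-1}J(z_k)^T$. For arbitrary residual, use the secant step

$$x_{k+1}=z_k-B_k^{-1}g(z_k). \tag{5}$$

**Theorem 2.2** *Let $\varepsilon$ be small and $\|d_0\|\le\sqrt{\theta_L}\,h_L$. Then $\|d_k\|\le\sqrt{\theta_k}\,h_k$ for all $k$ in both of the following cases:*

* *method (4) on $\mathcal P_0(M)$, with $\tau=\rho(2,L)$;*
* *method (5) on $\mathcal P_1(M)$, with $\tau=\rho(1,L)$.*

*Proof.* Assume the estimate up to an index $k\ge L-1$, and let $p\le n$. A point from an earlier round gives $u_i=e_{[i]}+o(1)$. A point from round $k$ gives $u_i=e_{[i]}-e_{[i_k]}$. The index $i=i_k-n$ belongs to an earlier round and has $[i]=[i_k]$. Hence the matrix with columns $u_i$ has a bounded inverse. For $p>n$ this is trivial.

All points of round $j$ lie within $2h_j$ of $x^*$. The Lipschitz condition therefore gives

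$$\|T_k-F''(x^*)\|+\|B_k-H\|\le Ch_{k-L+1}.$$

For (4), put $d=x^*-z_k$. Then

$$0=F(z_k)+J(z_k)d+\tfrac12F''(x^*)[d,d]+O(h_k^3).$$

Here $H=J(x^*)^TJ(x^*)$, so $J_k^+$ is bounded. Applying it gives

$$d=s_k-\tfrac12J_k^+F''(x^*)[d,d]+O(h_k^3),$$

and in particular $d-s_k=O(h_k^2)$. Thus $\|d_{k+1}\|\le Ch_k^2h_{k-L+1}$.

For (5), we have $g(z_k)=H(z_k-x^*)+O(h_k^2)$. Thus $\|d_{k+1}\|\le Ch_kh_{k-L+1}$.

In both cases, the equation for $\tau$ yields $\|d_{k+1}\|\le C\theta_{k+1}h_{k+1}$. This closes the induction for small $\varepsilon$. ∎

### 2.3 A method with conjugate blocks

Method (5) ignores the symmetry of $H$. The next method uses it to control two quantities: the length of the error, and its much smaller distance from a known subspace. The following lemma relates their exponents.

**Lemma 2.3** *Let $K\ge2$, $\tau=\sigma_K$ and $\lambda=\tau-\tau^{1-K}$. Then $1<\lambda<\tau$ and*

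$$\lambda\tau=2\quad(K=2),\qquad \lambda\tau=\lambda+\tau^{2-K}\quad(K\ge3). \tag{6}$$

*For $0\le\mu\le\max\{K-3,0\}$,*

$$\lambda\tau\le\min\{\lambda+\tau^{2-K},\,1+\tau^{-\mu}\}. \tag{7}$$

*Moreover, $\rho(1,K)<\sigma_K<\rho(1,K-1)$.*

*Proof.* For $K=2$ we have $\lambda=2/\sqrt3$, and all claims follow directly. For $K\ge3$ we have $\tau^{-K}=(\tau-1)/(2\tau-1)$. Hence $\lambda=\tau^2/(2\tau-1)>1$ and $\lambda(\tau-1)=\tau^{2-K}$. Also,

$$1+\tau^{3-K}-\lambda\tau=\frac{(\tau-1)^3(\tau+1)}{2\tau-1}>0 .$$

The last claim follows from $\tau^{K-2}(\tau-1)=1/\lambda<1<\tau/\lambda=\tau^{K-1}(\tau-1)$. ∎

Fix $K\ge2$ with $n+\min\{K,3\}\le Kp$. Use (3) with $\tau=\sigma_K$, and put

$$t_k=\theta_k\,\varepsilon^{\lambda\tau^k},\qquad \mu=\min\{n,\max\{K-3,0\}\}.$$

Since $n-\mu\le K(p-1)$, there is a $K$-periodic sequence of integers $0\le n_k\le p-1$ with sum $n-\mu$ over a period.

**Evaluations.** Round $k$ uses an $n\times n_k$ block $U_k$ with orthonormal columns and a vector $v_k$, where $v_k=0$ if $\mu=0$. The gradient is evaluated at

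$$z_k=x_k+h_kv_k\qquad\text{and}\qquad z_k+h_ku\quad(u\text{ a column of }U_k).$$

These are at most $p$ points. Each column $u$ receives the *date* $k$ and the vector

$$y(u)=\big(g(z_k+h_ku)-g(z_k)\big)/h_k .$$

If $\mu>0$, consecutive base points supply one more direction, with date $j$:

$$v_{j+\mu}=\frac{z_j-z_{j+1}}{h_j},\qquad y(v_{j+\mu})=\frac{g(z_j)-g(z_{j+1})}{h_j}. \tag{8}$$

For $\mu=1$, the first relation means $v_{j+1}=(z_j-x_{j+1})/(h_j+h_{j+1})$.

**Update.** After round $k$, form the $n\times n$ matrix

$$W_k=[\,U_{k-K+1},\dots,U_k,\ v_k,\dots,v_{k+\mu-1}\,].$$

Order its columns by date, breaking ties arbitrarily. Define the symmetric matrix $B_k$ by

$$\tilde u^TB_ku=\tilde u^Ty(u)\quad\text{whenever the column }u\text{ equals or comes after the column }\tilde u. \tag{9}$$

Thus the more recent of the two estimates of $\tilde u^THu$ is used. Let $S_k$ be the span of the columns of $W_k$ outside its oldest block $U_{k-K+1}$. Put

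$$x_{k+1}=z_k-B_k^{-1}g(z_k),\qquad \operatorname{span}U_{k+1}=B_k^{-1}(S_k^\perp). \tag{10}$$

The last space has dimension $n_{k-K+1}=n_{k+1}$, as required.

**Start.** We number the main rounds from $k=K$ and set $x_K=x_0$. A fixed number of preliminary rounds computes a symmetrized forward-difference Hessian $B$ at $x_0$, with step $h_K$. Take $v_K,\dots,v_{K+\mu-1}$ to be $e_1,\dots,e_\mu$, with dates $K-\mu,\dots,K-1$. Choose $U_1,\dots,U_K$ to be $B$-orthogonal to these vectors and to one another, and give $U_j$ the date $j$. For the initial vectors $v_i$ and the columns of $U_1,\dots,U_{K-1}$, put $y(u)=Bu$. Formula (8) is used for $j\ge K$.

**Theorem 2.4** *Let $F\in\mathcal P_1(M)$, let $\varepsilon$ be small, and let $\|x_0-x^*\|\le\sqrt{\theta_K}\,t_K$. Then method (8)–(10) is well defined and*

$$\|d_k\|\le\sqrt{\theta_k}\,h_k,\qquad \operatorname{dist}(d_k,\operatorname{span}U_k)\le t_k,\qquad k\ge K. \tag{11}$$

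*In particular, its R-order is at least $\sigma_K$.*

*Proof.* We prove by induction that (11) holds, that the columns of $W_k$ have norm at most $2$, and that

$$W_k^THW_k\succeq E/(2M). \tag{12}$$

These statements hold for $k=K$, because $\|B-H\|=O(h_K)$. Assume them up to index $k$. By (12), $\|W_k^{-1}\|\le C$.

*The error in the Hessian.* Put $\Delta_k=B_k-H$. A column $u$ of date $j$ satisfies $\|y(u)-Hu\|\le Ch_j$. Since $h_j$ decreases, (9) gives $|\tilde u^T\Delta_ku|\le Ch_j$ for every column $\tilde u$. Hence $\|\Delta_ku\|\le Ch_j$.

Let $P$ be the orthogonal projector onto $S_k$. All dates are at least $k-K+1$, and those of the columns spanning $S_k$ are at least $k-K+2$. Therefore

$$\|\Delta_k\|\le Ch_{k-K+1},\qquad \|P\Delta_k\|=\|\Delta_kP\|\le Ch_{k-K+2}, \tag{13}$$

where the equality uses the symmetry of $\Delta_k$. We also have $\|\Delta_kU_k\|\le Ch_k$ and $\|\Delta_kv_k\|\le Ch_{k-\mu}$. By (13), $B_k$ is positive definite with bounded inverse.

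*The new error.* By (11), $d_k=U_ka+b$ with $\|a\|\le h_k$ and $\|b\|\le t_k$. From (10),

$$B_kd_{k+1}=\Delta_k(d_k+h_kv_k)+O(h_k^2)=\Delta_kb+O(h_kh_{k-\mu}).$$

The vector $B_k^{-1}(E-P)\Delta_kb$ lies in $\operatorname{span}U_{k+1}$. So (13) gives

$$\|d_{k+1}\|\le C(h_{k-K+1}t_k+h_kh_{k-\mu}),$$

$$\operatorname{dist}(d_{k+1},\operatorname{span}U_{k+1})\le C(h_{k-K+2}t_k+h_kh_{k-\mu}).$$

By $\tau=\lambda+\tau^{1-K}$, $\lambda>1$ and (7), the right-hand sides are at most $C\theta_{k+1}h_{k+1}$ and $C\theta_{k+1}t_{k+1}$. This proves (11) for $k+1$.

*The new basis.* If $\mu>0$, then (8) gives

$$\|v_{j+\mu}-v_j\|\le\sqrt{\theta_j}+Ch_{j+1}/h_j,\qquad K\le j\le k .$$

The sum of these bounds over all $j$ is $o(1)$. Hence any $\mu$ consecutive vectors $v_i$ constructed so far are within $o(1)$ of $e_1,\dots,e_\mu$, in cyclic order.

By (10), each block $U_j$ with $K<j\le k+1$ is $B_{j-1}$-orthogonal to the preceding $K-1$ blocks and to $\mu$ consecutive vectors $v_i$. Moreover, $B_{j-1}=H+o(1)$. The initial blocks have the corresponding property with $B$.

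Thus $W_{k+1}^THW_{k+1}$ is within $o(1)$ of a block diagonal matrix whose blocks are $\succeq E/M$. This proves (12) and the bound on the columns. No constant depends on $k$, so a single small $\varepsilon$ serves for all steps. ∎

The condition in Theorem 2.1(b) is equivalent to $n+\min\{L,3\}\le Lp$. For $L\ge2$ we can therefore take $K=L$. For $L=1$, Theorem 2.2 gives the order $\rho(1,1)=2=\sigma_1$. All lower bounds in Theorem 2.1 are now proved.

## 3 Upper Bounds on the Convergence Order

**Theorem 3.1** *There is $M=M(n,p)$ with the following property. For every method with $p$ processors and every $r>0$, there are a problem with $\|x_0-x^*\|\le r$ and an $\varepsilon\in(0,1)$ such that*

$$\|x_k-x^*\|\ge\varepsilon^{\tau^k},\qquad k=0,1,2,\dots$$

*This holds (a) in $\mathcal P_0(M)$ with $\tau=\rho(2,L)$, and (b) for $m>n$, in $\mathcal P_1(M)$ with $\tau=\sigma_L$.*

We call a map *flat* on a set if the map and its first derivative vanish there. We move the solution by perturbations that are flat at all earlier evaluation points.

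**Lemma 3.2** *Let $c,w\in\mathbb R^n$ and $0<t\le h$. Let $\Lambda$ be an affine subspace, possibly empty, with $\operatorname{dist}(c,\Lambda)\ge t$.*

*(a) There is a smooth $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(c)=w$ and $\|\Phi^{(i)}\|\le C\|w\|t^{-2}h^{2-i}$ for $0\le i\le3$.*

*(b) If $w$ is orthogonal to the directions of $\Lambda$, there is a smooth $\Phi:\mathbb R^n\to\mathbb R$ with $\nabla\Phi(c)=w$ and $\|\Phi^{(i)}\|\le C\|w\|t^{-1}h^{2-i}$ for $0\le i\le3$.*

*In both cases, $\Phi$ is flat on $\Lambda$ and on $\{\|x-c\|\ge h\}$, and it is a polynomial of degree at most $2$ on $\Omega(c,h/2)$.*

*Proof.* Fix a smooth function $\chi$ that equals $1$ on $\Omega(0,1/2)$ and is supported in $\Omega(0,1)$. We take $\Phi(x)=\chi((x-c)/h)\,q(x)$ with a polynomial $q$.

If $d:=\operatorname{dist}(c,\Lambda)\ge h$, take $q=w$ in (a) and $q=w^T(x-c)$ in (b). Otherwise, let $c-d\nu$ be the point of $\Lambda$ nearest to $c$, with $\|\nu\|=1$, and put $\xi=x-c+d\nu$. Take

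$$q=\frac{(\nu^T\xi)^2}{d^2}\,w\quad\text{in (a)},\qquad q=\frac{2(w^T\xi)(\nu^T\xi)-(w^T\nu)(\nu^T\xi)^2}{2d}\quad\text{in (b)}.$$

These polynomials are flat on $\Lambda$ and have the required value or gradient at $\xi=d\nu$. The bounds follow from $d\ge t$ and from $\|\xi\|\le2h$ on the support. ∎

*Proof of Theorem 3.1.* Let $x_0=0$. In this section we use the scales $h_k=\varepsilon^{\tau^k}$ for $k\ge-L$, and we put $Z_k=\emptyset$ for $k<0$. Note that $h_{k+1}=o(h_k)$.

If $L\ge2$, then by (2) there is a hyperplane

$$\Pi_k\supset Z_{k-L+2}\cup\dots\cup Z_k .$$

Let $\nu_k$ be its unit normal, and take $\Pi_{-1}$ at distance $1$ from the origin. If $L=1$, let $\Pi_k=\emptyset$ and $\nu_k=e_1$.

We construct maps $R_k:\mathbb R^n\to\mathbb R^n$ with zeros $c_k$, starting from $R_{-1}(x)=x$ and $c_{-1}=0$. In case (a), round $k$ is answered according to $F_k=R_k$. In case (b), $R_k(x)=x+\nabla\psi_k(x)$ with $\psi_{-1}=0$, and round $k$ is answered according to

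$$F_k(x)=\big(x,\sqrt{1+2\psi_k(x)}\,\big).$$

Then $R_k$ is the gradient of $\frac12\|F_k\|^2$. Any further components of $F_k$ are zero.

At stage $k+1$, the method has named $x_{k+1}$ and $Z_{k+1}$, so $\Pi_{k+1}$ can be chosen. We then add one or two functions from Lemma 3.2 to $R_k$ in case (a), or to $\psi_k$ in case (b). Each has a radius $h=h_j$ with $j\le k$ and will satisfy

$$\|\Phi^{(i)}\|\le Ch^{3-i},\qquad 0\le i\le3. \tag{14}$$

Each radius is used at most twice. Consequently, all maps $R$ in the construction satisfy $\|R'-E\|=o(1)$ on $\mathbb R^n$, and each has a unique zero.

*Moves.* Suppose that a perturbation changes $R(c)$ from $0$ to $w$. The new zero is then $c-w+o(\|w\|)$.

Fix a unit vector $\nu$, a length $s$, and at most $p+2$ obstacles, each of which is a point or a hyperplane normal to $\nu$. Consider the $p+3$ points $c-8is\nu$, where $0\le i\le p+2$. Each obstacle is at distance less than $4s$ from at most one of them. Hence some multiple $w$ of $\nu$ with $\|w\|\le8(p+2)s$ puts the new zero at distance at least $3s$ from every obstacle. We call this a *move of size $s$ along $\nu$*.

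At each stage $k\ge0$, the moves will have total length $O(h_k)$ and will ensure

$$\operatorname{dist}(c_k,Z_k\cup\{x_k\})\ge2h_k. \tag{15}$$

All later zeros then stay at distance at least $h_k$ from $Z_k\cup\{x_k\}$. So a perturbation of radius $h_j$, centered at the current zero, is automatically flat on $Z_i$ for all $i\le j$. The subspace $\Lambda$ will cover the remaining sets $Z_{j+1},\dots,Z_k$.

*Case (a).* We also maintain $\operatorname{dist}(c_k,\Pi_k)\ge h_k$. At stage $k+1$, apply Lemma 3.2(a) with

$$c=c_k,\qquad\Lambda=\Pi_k,\qquad t=h_k,\qquad h=h_{k-L+1}.$$

Make a move of size $h_{k+1}$ along $\nu_{k+1}$ that avoids $Z_{k+1}$, $x_{k+1}$ and $\Pi_{k+1}$. The equation for $\tau$ gives $h_{k+1}=h_k^2h_{k-L+1}$, so (14) holds. The perturbation is flat on $Z_0,\dots,Z_k$, and both distance conditions hold at index $k+1$.

*Case (b), $L=1$.* Apply Lemma 3.2(b) with $\Lambda=\emptyset$ and $t=h=h_k$. Make a move of size $h_{k+1}=h_k^2$ that avoids $Z_{k+1}$ and $x_{k+1}$. Then (14) and (15) hold.

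*Case (b), $L\ge2$.* Put $t_k=\varepsilon^{\lambda\tau^k}$, with $\lambda$ from Lemma 2.3 for $K=L$. Since $1<\lambda<\tau$, we have $h_{k+1}=o(t_k)$ and $t_k=o(h_k)$. Besides (15), we maintain

$$\operatorname{dist}(c_k,\Pi_k)\ge2t_k. \tag{16}$$

Stage $k+1$ consists of a long move and a short move.

For the long move, apply Lemma 3.2(b) with $c=c_k$, $\Lambda=\Pi_k$, $t=t_k$ and $h=h_{k-L+1}$. Make a move of size $h_{k+1}$ along $\nu_k$ that avoids $Z_{k+1}$ and $x_{k+1}$. Since $h_{k+1}=t_kh_{k-L+1}$, (14) holds. The new zero $c'$ is still at distance at least $t_k$ from $\Pi_k$.

For the short move, apply Lemma 3.2(b) at $c'$ with $h=h_{k-L+2}$ and

$$\Lambda=\Pi_k\cap\Pi_{k+1},\quad t=t_k\quad(L\ge3),\qquad\qquad \Lambda=\emptyset,\quad t=h_k\quad(L=2).$$

For $L\ge3$, the subspace $\Lambda$ contains $Z_{k-L+3},\dots,Z_k$, and $\nu_{k+1}$ is orthogonal to its directions. Make a move of size $t_{k+1}$ along $\nu_{k+1}$ that avoids $\Pi_{k+1}$. By (6), $t_{k+1}=th$ in both cases, so (14) holds.

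The short move establishes (16) at index $k+1$. Its length is $o(h_{k+1})$, so (15) holds as well. Both perturbations are flat on $Z_0,\dots,Z_k$.

*The limit.* The zeros converge to a point $x^*$ with $\|x^*\|=O(\varepsilon)$ and $\|x_k-x^*\|\ge h_k$. By (14), the sum of the perturbations converges in $C^2$, and its $C^2$ norm is $o(1)$.

A perturbation of radius $h$ is centered within $o(h)$ of $x^*$. Its third derivative is therefore supported in the shell $h/4\le\|x-x^*\|\le2h$. Shells of different radii are disjoint. By (14), the third derivatives of all partial sums are bounded by a constant that depends only on $n$ and $p$. Hence the second derivative of the limit is Lipschitz continuous with this constant.

Thus $F=\lim F_k$ belongs to the stated class, with $M=M(n,p)$ and solution $x^*$. On each $Z_k$, it has the same values and Jacobians as $F_k$. The method applied to $F$ therefore produces exactly the points $x_k$ above. For small $\varepsilon$ we have $\|x_0-x^*\|\le r$. ∎

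This completes the proof of Theorem 2.1.

**Remark 3.3** If only $J$ is assumed Lipschitz continuous, as in [1], the maximal order for zero residual is $2$ for every $p$. To see this, run case (a) with $\tau=2$, no hyperplanes and $t=h=h_k$. Then $q$ is constant, so the second derivatives of the perturbations are bounded and supported in disjoint shells. The Gauss-Newton method attains the order $2$.

**Remark 3.4** Methods (5) and (10) use only $\nabla f$, and case (b) constructs $f$ itself. So Theorem 2.1(b) also holds for unconstrained minimization from function values and gradients, at a nondegenerate minimizer with Lipschitz continuous Hessian. In particular, its upper bound applies to all deterministic quasi-Newton methods.

## 4 Analytic Problems with Zero Residual

We now show how much additional smoothness can change the answer. Let $\omega_a(n,p)$ be the maximal order for the problems in $\mathcal P_0(M)$ that extend holomorphically, with bound $M$, to the complex unit ball around $x^*$.

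Let $D=D(n,p)$ be the least $d$ such that, for every set of $p$ points in $\mathbb R^n$, some nonzero polynomial of degree at most $d$ is flat on that set.

The Alexander–Hirschowitz theorem [11] concerns the polynomials of degree at most $d$ that are flat at $p$ general points. It states that they form a space of dimension $\max\{0,\binom{n+d}{n}-p(n+1)\}$, except in the following cases, where the dimension is larger:

* $d=2$ and $2\le p\le n$;
* $(n,d,p)=(2,4,5),\ (3,4,9),\ (4,4,14),\ (4,3,7)$.

General points give the least dimension. Hence $D=2$ for $p\le n$. For $p>n$,

$$D=\min\Big\{d:\binom{n+d}{n}>p(n+1)\Big\},$$

except that $D(2,5)=D(3,9)=D(4,14)=4$ and $D(4,7)=3$.

**Theorem 4.1** *Let $\ell$ be the largest integer with $D(n,\ell p)=D(n,p)$. Then*

$$D\le\omega_a(n,p)\le\rho(D,\ell)\le D+1 .$$

*For $p\le n$, we have $\rho(2,L)\le\omega_a(n,p)\le\rho(2,L-1)$.*

*Proof. Lower bound.* By the minimality of $D$, there are points $u_1,\dots,u_p$ on which no nonzero polynomial of degree less than $D$ is flat. So the map from such polynomials to their values and gradients at these points has a fixed linear left inverse.

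Suppose that $\|x_k-x^*\|\le h$, with $h$ small. Apply this left inverse to the data of $\xi\mapsto F(x_k+h\xi)$ at the points $u_i$. By Taylor's theorem, the resulting polynomial map $Q$ satisfies

$$\|Q(\xi)-F(x_k+h\xi)\|\le Ch^D\qquad(\|\xi\|\le1).$$

Let $\xi$ minimize $\|Q\|$ on the unit ball, and put $x_{k+1}=x_k+h\xi$. Since $F(x^*)=0$, we get $\|F(x_{k+1})\|\le2Ch^D$. Since $J(x^*)$ has full rank, $\|x_{k+1}-x^*\|\le C'h^D$. Taking $C'h^D$ as the next value of $h$ gives the order $D$.

*Upper bound.* Call a polynomial *normalized* if the absolute values of its coefficients sum to $1$. We need the following fact. There is $\kappa=\kappa(n,D)\in(0,1)$ such that, for any normalized $G$ of degree at most $D$, any point $x$, $\|c\|\le1$ and $h\le1$, the ball $\Omega(c,h)$ contains a ball of radius $\kappa h$ on which

$$|G|\ge\kappa h^D,\qquad \|\cdot-x\|\ge\kappa h. \tag{17}$$

Indeed, let $N$ be the maximum of $|G(c+h\xi)|$ on the unit ball. Equivalence of norms on polynomials gives $N\ge h^D/C$, and it bounds the gradient in $\xi$ by $CN$. So $|G(c+h\xi)|\ge N/2$ on a ball of fixed radius inside the unit ball. A smaller ball inside that one stays away from the given point.

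Let $x_0=c_{-1}=0$ and $F_{-1}(x)=x$, again with zero extra components. For $k<0$, put $Z_k=\emptyset$, $P_k=1$ and $\pi_k=1$. For $k\ge0$, put

$$h_k=\varepsilon e^{-k^2}\pi_{k-1},\qquad \pi_k=\kappa h_k^D\pi_{k-\ell}.$$

When the method names $x_k$ and $Z_k$, choose a normalized $G_k$ of degree at most $D$ that is flat on $Z_{k-\ell+1}\cup\dots\cup Z_k$. Then $P_k=G_kP_{k-\ell}$ is flat on $Z_0,\dots,Z_k$. Choose a ball $\Omega_k=\Omega(c_k,\kappa h_k)\subset\Omega(c_{k-1},h_k)$ on which (17) holds for $G_k$ and $x_k$.

Since $h_{k+1}\le\kappa h_k$, these balls are nested, and $|P_k|\ge\pi_k$ on $\Omega_k$. Answer round $k$ according to

$$F_k=F_{k-1}-\frac{F_{k-1}(c_k)}{P_{k-1}(c_k)}\,P_{k-1}.$$

This preserves all earlier answers and gives $F_k(c_k)=0$.

As long as $\|F_{k-1}'\|\le2$ on the unit ball, the coefficient of $P_{k-1}$ has norm at most $2h_k/\pi_{k-1}=2\varepsilon e^{-k^2}$. The polynomial $P_{k-1}$ has degree at most $Dk$, and the absolute values of its coefficients sum to at most $1$. For small $\varepsilon$, the derivative bound therefore persists. Moreover, $F_k$ converges to an entire map $F$ with $F(x)-x=O(\varepsilon)$ on each fixed complex ball.

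The common point $x^*$ of the balls $\Omega_k$ is a zero of $F$. It satisfies $\|x^*\|\le\varepsilon$ and $\|x_k-x^*\|\ge\kappa h_k$. For fixed $\varepsilon$, the numbers $b_k=-\ln\pi_k$ satisfy

$$b_k=Db_{k-1}+b_{k-\ell}+O(k^2+1).$$

Hence $b_k$ and $-\ln h_k$ are $O(\rho(D,\ell)^k)$, which proves the upper bound.

Finally, for $p\le n$ we have $D=2$ and $\ell=L-1$. The lower bound $\rho(2,L)$ follows from Theorem 2.2. ∎

In particular, if $p\le n^s$ for a fixed integer $s$ and $n$ is large, then $D\le s+2$. Polynomially many processors thus give only a bounded order, even for analytic problems.

## 5 Numerical Values

Table 1 lists the orders in Theorem 2.1. For $n=100$, the equality $\omega_1=\sigma_L$ is proved for every $p\ge21$ except $p=34$.

**Table 1** Orders per round for Lipschitz continuous $F''$.

| $L$ | $p$ for $n=100$ | Zero residual, $\rho(2,L)$ | Arbitrary residual, $\sigma_L$ | Secant method (5), $\rho(1,L)$ |
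|---|---|---|---|---|
| 1 | 101 or more | 3 | 2 | 2 |
| 2 | 51–100 | 2.414 | 1.732 | 1.618 |
| 3 | 34–50 | 2.206 | 1.559 | 1.466 |
| 4 | 26–33 | 2.107 | 1.438 | 1.380 |
| 5 | 21–25 | 2.056 | 1.365 | 1.325 |

A method of order $\omega$ needs asymptotically $\ln\ln(1/\delta)/\ln\omega$ rounds to reach accuracy $\delta$. The best speed-up from $p$ processors is therefore

$$\mathcal S_i=\frac{\ln\omega_i(n,p)}{\ln\omega_i(n,1)}.$$

The defining equations give $2<\rho(2,L)\le2+2^{1-L}$, and $\ln\rho(1,L)\sim(\ln L)/L$ as $L\to\infty$. Theorem 2.1 and Lemma 2.3 now yield

$$\mathcal S_0\le1+2^{-\lfloor n/p\rfloor},\qquad\qquad \mathcal S_1\sim p\,\frac{\ln(n/p)}{\ln n}\quad(m>n,\ n/p\to\infty).$$

For zero residual and $p\ll n$, the order $2$ sought in [1] is thus almost the best possible. A substantial asymptotic gain must come from shortening each round, for example by the parallel linear algebra used there. For nonzero residual, parallel evaluations reduce the number of rounds almost in proportion to $p$.

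These statements concern local convergence in exact arithmetic, and they do not compare running times. The exact value of $\omega_1(n,p)$ remains open when $n\bmod p>p-\min\{L,3\}$, which includes $p=1$. In those cases we have proved $\rho(1,L)\le\omega_1\le\sigma_L<\rho(1,L-1)$.
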